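# Locating the Switch Between Two Movemes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the segmentation bound of Del Vecchio, Murray and Perona. A sufficiently exciting trajectory switches once between two distinct second order linear systems, under a small parameter error $\delta$ and a disturbance with a small bound $d$. We show that minimizing the product of the approximation and parametric errors locates the switch to within $O((\delta+d)^{1/(m+1)})$. Here $m=0$ if the nominal acceleration jumps, $m=1$ if it is continuous but its derivative jumps, and $m=2$ otherwise. For $m\le1$ this gives the original bound, even when the search covers the whole time interval. The exponent is sharp for worst-case bounded disturbances, so for $m=2$ the original bound fails in that class.

**Keywords:** movemes, segmentation, identification, least squares, modulating functions

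## 1. INTRODUCTION

A machine that reads human motion as a sequence of elementary actions must decide where one action ends and the next begins. Such actions, called movemes, were studied in (Bregler, 1997) and (Goncalves et al., 1998). In (Del Vecchio et al., 2002), hereafter DMP, they are modeled as linear dynamical systems, and the switching time is estimated by minimizing a product of two errors. The main result of DMP, Theorem 10, bounds the error of this estimate. The framework is developed further in (Del Vecchio et al., 2003).

The argument in DMP studies the smoothness and local convexity of both nominal errors as functions of the candidate switching time. It then bounds the perturbation of each function on an interval and applies a lemma on perturbed products. The details are deferred to (Del Vecchio et al., 2001). We know of no other proof of the theorem. We could not consult the full texts of the 2001 and 2003 papers, so our comparison is with the argument as DMP present it.

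Our proof needs no derivatives of the errors, no convexity and no product lemma. At a minimizer of the product, one factor is no larger than it is at the true switch. Whichever factor this is, the parameter fitted across the switch must be close to a nominal one. The least squares normal equation then shows that the misassigned piece of the signal is short.

Several ingredients are borrowed. The comparison with a nominal trajectory and the nonsingularity of its Gram matrix come from DMP, and are proved here in the form we need. Comparing the cost at the estimate with the cost at the truth is standard in statistics. The integration by parts in Lemma 5 is the modulating function method of (Shinbrot, 1957). The dependence of the rate on the smoothness of the junction is familiar in segmented regression; see (Feder, 1975) and (Yu et al., 2021).

We obtain the inequality of Theorem 10 whenever the nominal acceleration or its derivative jumps at the switch. The statement in DMP does not mention this condition, but Section 4 shows that it is necessary if the inequality is to hold for all small bounded disturbances.

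## 2. DYNAMICAL MODEL OF MOVEMES

We use the model class of DMP,

$$
\ddot y=\theta^\top\varphi,\qquad \varphi=(-\dot y,-y,1)^\top,\qquad \theta=(\theta^{(1)},\theta^{(2)},\theta^{(3)})^\top. \tag{1}
$$

In terms of the state $x=(y,\dot y)^\top$ it reads

$$
\dot x=A(\theta)x+\begin{pmatrix}0\\ \theta^{(3)}\end{pmatrix},\qquad
A(\theta)=\begin{pmatrix}0&1\\-\theta^{(2)}&-\theta^{(1)}\end{pmatrix}.
$$

The two movemes are given by disjoint closed balls $C^R,C^D\subset\mathbb R^3$ with radii $r_R,r_D>0$. Let $c_1,c_2$ be their centers, in the order in which the movemes are performed. Thus $c_1\ne c_2$; with equal centers the nominal signal would have no switch to locate.

Fix $t_0<\tau^*<T$ and put $J_1=[t_0,\tau^*]$, $J_2=[\tau^*,T]$. The nominal signal $y^0$ and the perturbed signal $y$ have the same initial state and absolutely continuous states. Almost everywhere on $J_k$, $k=1,2$, they satisfy

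$$
\ddot y^0=c_k^\top\varphi^0,\qquad \ddot y=(c_k+\delta v_k)^\top\varphi+\nu(t). \tag{2}
$$

Here $\delta\ge0$, the $v_k$ are unit vectors, and $|\nu(t)|\le d$. DMP describe $\nu$ as a white noise realization with values in $[-d,d]$, and their bound depends on it only through $d$. We allow every measurable $\nu$ with these values.

The following excitation condition is assumed throughout.

**Assumption 1.** For $k=1,2$, the right derivative $\dot x^0$ at the left endpoint of $J_k$ is neither zero nor an eigenvector of $A(c_k)$.

This is the standing hypothesis $x\notin E$ of DMP (their Lemma 5), applied to each moveme. Indeed, when $\theta^{(2)}\ne0$, the matrix $A$ is invertible and $\dot x=A(x-x_e)$, where $x_e$ is the equilibrium. The excluded states are then $x_e$ and the real eigenlines through it.

For an interval $K$ write $G_K=\int_K\varphi^0(\varphi^0)^\top dt$.

**Lemma 2.** *Let $f=u^\top\varphi^0$ with $u\ne0$. On each $J_k$ the functions $f,\dot f,\ddot f$ have no common zero. Hence $G_K$ is positive definite for every interval $K\subset[t_0,T]$ of positive length. The same holds if its integrand is multiplied by a continuous weight that is positive inside $K$.*

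*Proof.* On $J_k$ let $A=A(c_k)$ and $w=\dot x^0$, so that $\dot w=Aw$. The vectors $w,Aw$ are independent initially. They remain independent because $e^{tA}$ is invertible and commutes with $A$.

Write $f=p^\top x^0+q$ with $(p,q)\ne0$. Then $\dot f=p^\top w$ and $\ddot f=p^\top Aw$, so a common zero would force $p=0$ and then $q=0$. In particular $f$ does not vanish identically on any interval. Thus $u^\top G_Ku=\int_Kf^2\,dt>0$, and likewise with a weight. $\square$

Set $g=(c_2-c_1)^\top\varphi^0$. The value $g(\tau^*)$ is the jump of $\ddot y^0$ at the switch. If it is zero, then $g$ is $C^1$ and $\dot g(\tau^*)$ is the jump of the third derivative of $y^0$.

**Definition 3.** The *order of the switch* is $m=0$ if $g(\tau^*)\neq0$, is $m=1$ if $g(\tau^*)=0\ne\dot g(\tau^*)$, and is $m=2$ otherwise.

## 3. SEGMENTATION PROBLEM

A candidate $\tau\in(t_0,T]$ divides the time interval into $S_1=[t_0,\tau]$ and $S_2=[\tau,T]$. Let $\hat\theta_k$ be any minimizer of $\int_{S_k}(\ddot y-\theta^\top\varphi)^2dt$. Let $\hat s_k$ solve (1) with parameter $\hat\theta_k$, starting from the state of $y$ at the left endpoint of $S_k$. The approximation and parametric errors are

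$$
e_a(\tau)=\frac1{T-t_0}\int_{S_1}(y-\hat s_1)^2dt+\frac1{T-\tau}\int_{S_2}(y-\hat s_2)^2dt, \tag{3}
$$

$$
e_p(\tau)=\|\hat\theta_1-c(\hat\theta_1)\|+\|\hat\theta_2-c(\hat\theta_2)\|, \tag{4}
$$

where $c(\theta)$ is the center of the ball containing $\theta$. For $\tau=T$ the second terms are omitted. Nothing below changes if the first weight in (3) is $1/(\tau-t_0)$.

We call $\tau$ *admissible* when (4) is defined, that is, when the estimates lie in $C^R\cup C^D$. The problem is to minimize $e_ae_p$ over admissible candidates. The estimator is not told the order of the movemes.

### 3.1 Nominal case

The only nominal quantity we need is

$$
V(\tau)=\int_{\tau^*}^{\tau}g\,\varphi^0\,dt .
$$

**Lemma 4.** *The map $V$ is injective on $[t_0,T]$, and there are $\kappa,\kappa'>0$ such that on this interval*

$$
\kappa|\tau-\tau^*|^{m+1}\le\|V(\tau)\|\le\kappa'|\tau-\tau^*|^{m+1}.
$$

*Proof.* For $\sigma<\tau$, Lemma 2 gives $V(\tau)-V(\sigma)=G_{[\sigma,\tau]}(c_2-c_1)\ne0$. So the ratio $\|V(\tau)\|/|\tau-\tau^*|^{m+1}$ is continuous and positive for $\tau\ne\tau^*$.

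On the two sides of $\tau^*$, Taylor's formula gives $g(t)=(\gamma_\pm+o(1))(t-\tau^*)^m$. Here $\gamma_\pm\neq0$, by Definition 3 if $m\le1$ and by Lemma 2 if $m=2$. The ratio therefore has the positive one-sided limits $|\gamma_\pm|\,\|\varphi^0(\tau^*)\|/(m+1)$. Compactness of $J_1$ and $J_2$ gives the bounds. $\square$

### 3.2 Perturbed case

Put $\eta=\delta+d$. All estimates below hold for sufficiently small $\eta$, uniformly in $t$, $\tau$, $v_1$, $v_2$ and $\nu$.

For every candidate, at least one segment $S_k$ contains the corresponding true interval $J_k$: take $k=2$ if $\tau\le\tau^*$, and $k=1$ otherwise. It suffices to examine this segment.

**Lemma 5.** *If $S_k\supset J_k$, then $\hat\theta_k$ is unique and*

$$
\int_{S_k}\varphi^0\,(\ddot y^0-\hat\theta_k^\top\varphi^0)\,dt=O(\eta), \tag{5}
$$

$$
\hat\theta_k-c_k=O\big(\sqrt{e_a(\tau)}+\eta\big). \tag{6}
$$

*Moreover, $\tau^*$ is admissible, and*

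$$
e_p(\tau^*)=O(\eta),\qquad e_a(\tau^*)=O(\eta^2). \tag{7}
$$

*Proof.* Subtracting the equations in (2) gives, on each $J_j$,

$$
\ddot y-\ddot y^0=(c_j+\delta v_j)^\top(\varphi-\varphi^0)+\delta v_j^\top\varphi^0+\nu .
$$

This is a linear equation for $y-y^0$ with bounded coefficients, zero data at $t_0$ and forcing $O(\eta)$. By Gronwall's inequality,

$$
\varphi=\varphi^0+O(\eta),\qquad \ddot y=\ddot y^0+O(\eta). \tag{8}
$$

Hence $\int_{S_k}\varphi\varphi^\top dt\succeq\int_{J_k}\varphi\varphi^\top dt\succeq\frac12G_{J_k}$, so $\hat\theta_k$ is unique and $O(1)$. The residual therefore satisfies

$$
r:=\ddot y-\hat\theta_k^\top\varphi=\ddot y^0-\hat\theta_k^\top\varphi^0+O(\eta). \tag{9}
$$

Substituting (8) and (9) in the normal equation $\int_{S_k}\varphi\, r\,dt=0$ gives (5).

Next, $z=y-\hat s_k$ has zero data at the left endpoint of $S_k$ and solves

$$
\ddot z+\hat\theta_k^{(1)}\dot z+\hat\theta_k^{(2)}z=r. \tag{10}
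$$

Write $J_k=[\alpha,\beta]$ and let $\psi=(t-\alpha)^2(t-\beta)^2\varphi^0$. This function is smooth on $J_k$, and $\psi,\dot\psi$ vanish at both ends. Integration by parts and the Cauchy–Schwarz inequality give

$$
\int_{J_k}\psi\, r\,dt=\int_{J_k}\big(\ddot\psi-\hat\theta_k^{(1)}\dot\psi+\hat\theta_k^{(2)}\psi\big)z\,dt=O\big(\sqrt{e_a(\tau)}\big),
$$

because $\int_{J_k}z^2dt\le(T-t_0)e_a(\tau)$. By (9), the left side equals $\big(\int_{J_k}\psi\,(\varphi^0)^\top dt\big)(c_k-\hat\theta_k)+O(\eta)$. The matrix here is fixed and is invertible by Lemma 2, which proves (6).

Finally let $\tau=\tau^*$. Then $S_k=J_k$ for both $k$, and (5) reads $G_{J_k}(c_k-\hat\theta_k)=O(\eta)$. So each estimate lies in its own ball, and $e_p(\tau^*)=O(\eta)$. Now (9) gives $r=O(\eta)$, and Gronwall's inequality in (10) gives $z=O(\eta)$. This proves (7). $\square$

**Theorem 6.** *Consider (2) with $c_1\ne c_2$ under Assumption 1. Let $I\subset(t_0,T]$ be any interval containing $\tau^*$. There are $\eta_0,C>0$, depending only on the nominal system, the radii and $I$, with the following property. If $\delta+d<\eta_0$, then $e_ae_p$ attains its minimum over the admissible points of $I$, and every minimizer $\bar\tau$ satisfies*

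$$
|\bar\tau-\tau^*|^{m+1}\le C(\delta+d). \tag{11}
$$

*Proof.* Let $\tau$ be any admissible point with $e_a(\tau)e_p(\tau)\le e_a(\tau^*)e_p(\tau^*)$, and choose $k$ with $S_k\supset J_k$. The two factors cannot both exceed their values at $\tau^*$. By (7), either $e_p(\tau)=O(\eta)$ or $e_a(\tau)=O(\eta^2)$. Using (4) in the first case and (6) in the second, we get

$$
\hat\theta_k=c_l+O(\eta)\quad\text{for some }l\in\{1,2\}. \tag{12}
$$

Insert this in (5). The function $\ddot y^0-c_l^\top\varphi^0$ is zero on $J_l$ and equals $\pm g$ on the other true interval, so

$$
\int_{S_k\setminus J_l}g\,\varphi^0\,dt=O(\eta).
$$

If $l\ne k$, the left side is the fixed nonzero vector $G_{J_k}(c_2-c_1)$, which is impossible for small $\eta$. Hence $l=k$, and the left side is $\pm V(\tau)$. Lemma 4 gives $|\tau-\tau^*|^{m+1}=O(\eta)$.

It remains to see that the minimum is attained. Fix a compact neighborhood $N\subset(t_0,T)$ of $\tau^*$ for which $N\cap I$ is compact. For small $\eta$, all the points $\tau$ just considered lie in $N$. By (8) and Lemma 2, both estimates are unique and continuous in $\tau$ on $N$. The balls are closed and disjoint, so the admissible points of $N\cap I$ form a compact set on which the cost is continuous. This set contains $\tau^*$, and a minimizer on it is a minimizer on $I$. $\square$

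**Corollary 7** (Theorem 10 of DMP). *In the setting of Theorem 6, suppose $m\le1$. There are positive thresholds $\bar\delta,\bar d$ such that, for $\delta<\bar\delta$ and $d<\bar d$,*

$$
(\bar\tau-\tau^*)^2\le\frac{(\varepsilon\bar b+\Delta\bar a)+\sqrt{(\varepsilon\bar b+\Delta\bar a)^2+8\varepsilon\Delta ab}}{2ab}, \tag{13}
$$

*where*

$$
\begin{aligned}
\varepsilon&=k_{\varepsilon,1}(d+d^2+d^3)+k_{\varepsilon,2}(\delta+\delta^2+\delta^3),\\
\Delta&=k_{\Delta,1}(d+d^2+d^3)+k_{\Delta,2}(\delta+\delta^2+\delta^3),
\end{aligned}
$$

*and $a,b,\bar a,\bar b,k_{\varepsilon,i},k_{\Delta,i}$ are positive constants independent of the perturbation. In particular, $I$ may be the local search interval $I^0$ of DMP.*

*Proof.* Take $\bar\delta=\bar d=\eta_0/2$. By (11), the left side of (13) is at most $C'\eta$, where $C'=C(T-t_0)^{1-m}$. The right side is at least $k_{\min}(\bar a+\bar b)\eta/(ab)$, where $k_{\min}$ is the least of the four coefficients. Any constants with $k_{\min}(\bar a+\bar b)\ge C'ab$ will do. One may prescribe either the four coefficients or $a,b,\bar a,\bar b$, and then choose the others. $\square$

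## 4. SHARPNESS OF THE BOUND

The proof above does not use this section. Its purpose is to show that the condition $m\le1$ in Corollary 7 cannot be weakened.

**Proposition 8.** *Fix any nominal system with $c_1\ne c_2$ satisfying Assumption 1, and let $\delta=0$. For every small $h>0$ there is a disturbance with bound $d=O(h^{m+1})$ for which $\tau^*-h$ is the unique minimizer of $e_ae_p$.*

*Proof.* Let $t_1=(\tau^*+T)/2$. For $\xi\in\mathbb R^3$, take $\nu=0$ before $t_1$ and $\nu=\xi^\top\varphi^0$ on $[t_1,T]$. Then $y=y^0$ up to $t_1$, and $\varphi$ is affine in $\xi$. Thus $\Phi(\xi)=\int_{t_1}^T\varphi\,\nu\,dt$ is a polynomial map with $\Phi(0)=0$ and with invertible derivative $G_{[t_1,T]}$ at zero. By the inverse function theorem and Lemma 4, we can solve

$$
\Phi(\xi)=-V(\tau^*-h),\qquad \xi=O(h^{m+1}).
$$

As before, take $k=2$ for $\tau\le\tau^*$ and $k=1$ otherwise. From (2),

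$$
\int_{S_k}\varphi\,(\ddot y-c_k^\top\varphi)\,dt=
\begin{cases}
V(\tau)-V(\tau^*-h),& \tau\le\tau^*,\\
V(\tau),&\tau^*<\tau\le t_1 .
\end{cases}
$$

Since $V$ is injective and $V(\tau^*)=0$, the normal equation shows that, for $\tau\le t_1$, we have $\hat\theta_k=c_k$ exactly when $\tau=\tau^*-h$. At that point also $\hat\theta_1=c_1$, so the cost is zero.

Conversely, let $\tau$ have zero cost. For small $h$, the proof of Theorem 6 gives $\tau<t_1$ and $\hat\theta_k=c_k+O(\eta)$. If $e_p(\tau)=0$, then $\hat\theta_k$ is a center and so equals $c_k$. If $e_a(\tau)=0$, then $y=\hat s_k$ on $S_k$. Hence $(c_k-\hat\theta_k)^\top\varphi^0=0$ on $J_k\cap[t_0,t_1]$, and Lemma 2 again gives $\hat\theta_k=c_k$. In both cases $\tau=\tau^*-h$. $\square$

When $m=2$, these disturbances make the left side of (13) equal to $h^2$ and the right side $O(h^3)$. So (13) fails for every choice of constants, on every search interval with $\tau^*$ in its interior. This is a worst-case statement, and makes no claim about rates under a probabilistic noise model.

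The case $m=2$ does occur. On $[-1,1]$, take $\tau^*=0$, $c_1=(0,1,1)^\top$, $c_2=(0,4,1)^\top$ and

$$
y^0(t)=\begin{cases}1-\cos t,&t\le0,\\ (1-\cos2t)/4,&t\ge0.\end{cases}
$$

Neither matrix $A(c_k)$ has a real eigenvector, and $\dot x^0$ never vanishes, so Assumption 1 holds. The function $g=-3y^0$ has a double zero at the switch.

## 5. CONCLUSIONS

For one switch between distinct, sufficiently excited movemes, the segmentation bound follows from the normal equation and an integration by parts on a single segment. For small perturbations the error is $O((\delta+d)^{1/(m+1)})$, and the search need not be confined to a neighborhood of the switch. The inequality of DMP holds for all small bounded perturbations exactly when $m\le1$. When $m=2$ the correct worst-case exponent is $1/3$.
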